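# On the Convergence and Optimal Sample Complexity of ε-Greedy Deep Q-Networks at Singular Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies finite-width Deep Q-Networks (DQNs) with ε-greedy exploration when the network can represent the optimal Q-function. The existing guarantee requires a nonsingular gradient Gram matrix at the optimal weights. This condition fails for every ReLU network with two or more hidden layers, and for every network with a redundant neuron. We prove local geometric convergence without it. The result holds at every optimal weight vector, however degenerate, for ReLU networks on finite state spaces and for analytic networks on arbitrary state spaces. It also covers regular weights of ReLU networks on arbitrary state spaces. Root-mean-square error $\alpha$ is reached with $\widetilde O(\sigma^2D/((1-\gamma)^2\alpha^2))$ transitions, where $D$ is the pseudo-dimension and $\sigma^2$ bounds the variance of the Bellman noise. A lower bound matches this up to logarithms.

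## 1 Introduction

The DQN [2] combines Q-learning with a neural network, a target network, a replay buffer and ε-greedy exploration. It can converge to a poor policy even when $Q^\star$ is representable [3]. A general guarantee for it must therefore be local.

Zhang et al. [1, Theorem 1] state such a guarantee. Starting near optimal weights $W^\star$, with buffers of size $N$, the error decays geometrically to order $|\mathcal A|R_{\max}/((1-\gamma)^2\sqrt N)$, times a distribution-shift factor. Their exploration rate is a function of the unknown distance to $W^\star$. Their initial radius is proportional to
$$\rho=\lambda_{\min}\big(\mathbb E[\nabla_WQ(W^\star)\nabla_WQ(W^\star)^\top]\big),$$
and their buffer size to $\rho^{-2}$.

For deep networks, $\rho=0$. Scaling one ReLU layer up and the next down leaves $Q$ unchanged, which gives a null vector. The layerwise version of $\rho$ in the appendix of [1] also vanishes if a neuron is inactive, or if a layer has more weights than there are state-action pairs. Factoring out symmetries does not resolve this. Near a network with spare neurons, the representable functions need not form a manifold, and the loss need not grow quadratically away from its minimizers.

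**Table 1.** Local convergence results that do not assume Bellman completeness.

| Work | Model | Training | Structural condition | ε-greedy data |
|---|---|---|---|---|
| Zhang et al. [1] | ReLU network | gradient steps | $\rho>0$ | yes |
| Fellows et al. [4] | smooth | gradient steps | nondegenerate Jacobian or Hessian | no |
| van der Laan and Kallus [5] | function class | exact regression | convexity | no |
| This work | ReLU network, finite states | gradient steps | none | yes |
| This work | analytic network, any states | gradient steps | none | yes |

**Contributions.**

**1. Convergence without a curvature condition.** We prove geometric convergence near singular optimal weights, at any depth and width. In the two settings of Table 1, bounded initial weights with a small error in the Q-function suffice.

**2. Exploration without knowledge of the error.** Any constant or slowly varying schedule below an explicit threshold is allowed.

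**3. Optimal sample complexity.** For buffers of size $N$, the worst-case horizon factor improves from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}$. The total number of transitions is optimal in $\sigma$, $D$, $1-\gamma$ and $\alpha$, up to logarithms.

## 2 Related Works

**Q-learning with linear or convex classes.** The Bellman evaluation operator contracts in the stationary $L^2$ norm [6]. Nearly greedy exploration is a known route to stability for control [7, 8], although realizable problems can have several projected fixed points [3, 9]. Closest to our outer-loop argument, van der Laan and Kallus [5] combine an occupancy-norm contraction with an action-gap condition. They use convexity to make the regression step nonexpansive. Projection onto a nonconvex class can instead double the error.

**Q-learning with neural networks.** Some analyses linearize a very wide network [10, 11]. Others assume that each regression is solved globally and that Bellman images are well approximated [12, 13]. Fellows et al. [4] treat policy evaluation with a target network under spectral conditions that exclude singular weights. Brandfonbrener and Bruna [14] use Euler's identity for homogeneous networks to bound temporal-difference dynamics. Our main lemma is an approximate Euler identity centered at $Q^\star$ rather than at zero.

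**Singular models and tame optimization.** Our use of curve selection follows the proofs of Łojasiewicz-type inequalities and of the semismoothness of tame maps [15]. The chain rule for backpropagation and the small-step limit come from [16, 17]. Describing an analytic model by the ideal that its errors generate is an idea from singular learning theory [18].

## 3 Problem Formulation: Notation, Background, and Algorithm

**The Markov decision process.** The state space $\mathcal S$ is measurable, the action set $\mathcal A$ is finite, and the transition kernel is $P$. Rewards satisfy $|r(s,a)|\le R_{\max}$, and $\gamma\in(0,1)$. Write $V^\star=\max_aQ^\star(\cdot,a)$. Let $\mathrm{gap}(s)$ be the difference between the two largest entries of $Q^\star(s,\cdot)$, or $\infty$ if there is only one action.

An ε-greedy policy plays a uniform action with probability $\varepsilon$. Otherwise it plays a greedy action, with ties broken in a fixed order. Let $\pi_\varepsilon$ be the ε-greedy policy of $Q^\star$, and let $\nu_\varepsilon$ and $\mu_\varepsilon$ be its stationary state and state-action laws. The norm of $L^2(\mu_\varepsilon)$ is $\|\cdot\|_\varepsilon$.

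**The network.** The features $x=x(s,a)$ lie in the unit ball of $\mathbb R^d$, and $\mathcal X$ is the closure of their range. As in [1],
$$Q(W;x)=K^{-1}\mathbf 1^\top\phi\big(W_L^\top\cdots\phi(W_1^\top x)\big),\qquad W\in\mathbb R^p.$$
The activation $\phi$ is either ReLU or real analytic on $\mathbb R$, such as tanh, softplus or GELU. The proofs use only that $Q$ is built from sums, products and $\phi$, so they also allow biases, a trained output layer and weight sharing.

Let $G_W(x)$ be the backpropagation gradient, with $\phi'(0)=0$ for ReLU. From now on, a subscript on $W$ indexes outer loops.

### 3.1 The Deep Q-Network Algorithm

**Algorithm 1.** Fix a momentum $\beta\in[0,1)$. For $t=0,\dots,T-1$:

1. Fill the buffer with $N_t$ transitions from the $\varepsilon_t$-greedy policy of $Q(W_t)$.
2. Set $y_n=r_n+\gamma\max_aQ(W_t;s_n',a)$ and $\ell(W)=\frac1{2N_t}\sum_n(Q(W;x_n)-y_n)^2$. Let $g$ be the backpropagation gradient of $\ell$.
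3. Starting at $W_t$ with zero momentum, iterate
$$w_{m+1}=w_m-\eta_t\hat g_m+\beta(w_m-w_{m-1}).$$
Here $\hat g_m$ is the gradient on a fresh uniform mini-batch, of any size, from the buffer. Group the steps into blocks of length $M_t$, with $\eta_t=(1-\beta)/M_t$.
4. Stop after the first block over which $\ell$ falls by at most $\tau_t$. The last iterate is $W_{t+1}$.

This is the algorithm of [1], with the inner loop run to a tolerance instead of for a preset number of steps.

## 4 Theoretical Results

### 4.1 Takeaways of the Theoretical Findings

**(T1) Singularity does not slow the outer loop.** The rate is any $\lambda<1$ exceeding $\gamma/\sqrt{1-\varepsilon+\varepsilon/|\mathcal A|}$. This threshold does not involve the network, and it tends to $\gamma$ as $\varepsilon\to0$.

**(T2) The regression need not be solved globally.** Near $Q^\star$, every point at which training stalls is accurate enough. This includes saddle points and spurious minima.

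**(T3) Sampling errors from different buffers add in squares.** This saves a factor $\sqrt{1-\gamma}$ in the error, even though the class is not convex.

### 4.2 Assumptions

Fix a compact interval $I\subset[0,1]$ of exploration rates, possibly a single point. The first two assumptions are the realizability and sampling assumptions of [1].

**Assumption 1.** $Q^\star=Q(W^\star)$ for some $W^\star$. We write $\Delta_W=Q(W)-Q^\star$.

**Assumption 2.** Given the past, the transitions in buffer $t$ are i.i.d., with $(s,a)$ drawn from the stationary law $\mu^{(t)}$ of the behavior policy.

**Assumption 3.** There is a constant $C_{\rm mix}$ such that, for all $\varepsilon,\varepsilon'\in I$:

- (i) $\nu_\varepsilon(\mathrm{gap}=0)=0$.
- (ii) If $\pi$ is the $\varepsilon'$-greedy policy of a network sufficiently close to $Q^\star$ in supremum norm, then its stationary law satisfies
$$\mathrm{TV}(\mu_\pi,\mu_\varepsilon)\le C_{\rm mix}\,\mathbb E_{s\sim\nu_\varepsilon}\mathrm{TV}\big(\pi(\cdot|s),\pi_\varepsilon(\cdot|s)\big).$$

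The proof in [1] also uses a bound of type (ii) for its distribution-shift term. Condition (ii) follows from uniform ergodicity with common constants, since $\nu_\pi-\nu_\varepsilon=\sum_{k\ge0}\nu_\varepsilon(P_\pi-P_{\pi_\varepsilon})P_\pi^k$. Condition (i) is not stated in [1], but Example 2 shows that the outer loop can diverge without it.

**Assumption 4.** One of the following holds for all $\varepsilon\in I$.

- **(F)** $\mathcal X$ is finite, and each of its points has positive probability under $\mu_\varepsilon$.
- **(A)** $\phi$ is analytic, and the law of $x$ under $\mu_\varepsilon$ has support $\mathcal X$.
- **(R)** $W\mapsto G_W(x)$ is continuous at $W^\star$ for $\mu_\varepsilon$-almost every $x$. Moreover, $Q=Q^\star$ on a $C^1$ manifold $\mathcal M\ni W^\star$ whose tangent space at $W^\star$ is the kernel of $\mathbb E_{\mu_\varepsilon}[G_{W^\star}G_{W^\star}^\top]$.

Cases (F) and (A) put no condition on $W^\star$. The setting $\rho>0$ of [1] corresponds to (R) with $\mathcal M=\{W^\star\}$. If a finite MDP is irreducible under the uniform policy and $0\notin I$, then (F) and Assumption 3(ii) hold automatically.

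**Definition 1.** The bounds use three quantities.

- $\sigma\in(0,R_{\max}/(1-\gamma)]$ satisfies $\mathrm{Var}(\gamma V^\star(s')\mid s,a)\le\sigma^2$ for all $(s,a)$.
- $D\ge1$ bounds the pseudo-dimension of $\{Q(W):|W-W^\star|\le1\}$. It is always finite, and it is $O(pL\log p)$ for ReLU [19].
- $B\ge1$ satisfies $\|\Delta_W\|_\infty\le B\|\Delta_W\|_\varepsilon$ for all $\varepsilon\in I$ and all $W$ near $W^\star$. Lemma 2 shows that such a constant exists.

### 4.3 Major Theoretical Results

Fix $0<\bar\gamma<\lambda<1$ such that
$$\gamma^2\le\bar\gamma^2(1-\varepsilon+\varepsilon/|\mathcal A|)\quad\text{for all }\varepsilon\in I.\tag{1}$$
For $T\ge1$ and $\delta\in(0,1)$, put
$$\chi=\lambda^2-\bar\gamma^2,\qquad \Lambda=D\log\frac{3BR_{\max}}{\sigma(1-\gamma)\chi}+\log\frac T\delta,\qquad e_t=\|\Delta_{W_t}\|_{\varepsilon_t}.$$

Below, $C$ is a large universal constant. The radius $r_0>0$ is small and depends on the problem, the network, $W^\star$, $I$ and the constants $\bar\gamma,\lambda,\sigma,B$. It does not depend on $T$ or $\delta$. Take $0<b_0\le r_0$, set $b_t=\lambda^tb_0$, and choose deterministic parameters with
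$$\varepsilon_t\in I,\qquad|\varepsilon_{t+1}-\varepsilon_t|\le r_0,\qquad N_t\ge\frac{C\sigma^2\Lambda}{\chi b_t^2},\qquad\tau_t=b_t^4\log^4(1/b_t).\tag{2}$$
Finally, take each $M_t$ above a finite deterministic threshold that depends on these choices. This is a small-step-size condition.

Define the Bellman noise, the error of the regression target, and their empirical correlation by
$$\xi=r+\gamma V^\star(s')-Q^\star(s,a),\qquad z_t(s,a)=\gamma\,\mathbb E\big[\max_{a'}Q(W_t;s',a')-V^\star(s')\mid s,a\big],$$
$$Z_t=\frac1{N_t}\sum_n\xi_nz_t(s_n,a_n).$$

**Lemma 1 (One outer loop).** Under Assumptions 1–4, (1) and (2), there is a ball $U$ centered at $W^\star$ with the following property. Suppose that $W_t$ lies in the concentric ball of half the radius and that $e_t\le b_t$. Then, with conditional probability at least $1-\delta/(2T)$, the inner loop stops within $1+4b_t^2/\tau_t$ blocks, and
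$$e_{t+1}^2\le\bar\gamma^2e_t^2+\frac\chi4b_t^2+2Z_t,\qquad|W_{t+1}-W_t|\le\frac7{\log^2(1/b_t)}.\tag{3}$$

**Remark 1 (The two bounds).** The term $Z_t$ has conditional mean zero, so it averages out across loops. The second bound is summable in $t$, so the weights cannot drift away along directions that leave $Q$ almost unchanged.

**Theorem 1 (Convergence to $Q^\star$).** Under Assumptions 1–4, (1) and (2), suppose that $|W_0-W^\star|\le r_0$ and $e_0\le b_0/2$. With probability at least $1-\delta$, every inner loop stops, and for all $t\le T$,
$$\|Q(W_t)-Q^\star\|_{\varepsilon_t}\le\lambda^tb_0,\qquad\|Q(W_t)-Q^\star\|_\infty\le B\lambda^tb_0.$$

**Corollary 1 (Sample complexity).** Suppose also that $I\subset[0,1-\gamma]$, and let $\alpha<b_0$. The error $e_T\le\alpha$ is reached in $T=\lceil O((1-\gamma)^{-1}\log(b_0/\alpha))\rceil$ loops, with
$$\max_tN_t=O\Big(\frac{\sigma^2\Lambda}{(1-\gamma)\alpha^2}\Big),\qquad\sum_tN_t=O\Big(\frac{\sigma^2\Lambda}{(1-\gamma)^2\alpha^2}\Big).$$
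The implied constants are universal.

**Remark 2 (Comparison with [1]).** With a constant buffer size $N$, the supremum error is at most of order
$$B\sigma\sqrt{\frac{\Lambda}{(1-\gamma)N}}\le\frac{BR_{\max}\sqrt\Lambda}{(1-\gamma)^{3/2}\sqrt N}.$$
If $\mathcal M=\{W^\star\}$ in case (R), Appendix C.3 gives $|W_t-W^\star|=O(e_t)$, so the weights converge at the same rate. The bound in [1] has a further factor $C_{\max}$, which bounds the fraction of non-optimal greedy actions. No such factor is possible in general, because that fraction is zero in the instances of Proposition 1.

**Corollary 2 (Initialization in function space).** Assume (F) or (A), and fix any $R_0$. The condition $|W_0-W^\star|\le r_0$ in Theorem 1 can be replaced by $|W_0|\le R_0$, with $r_0$, $B$ and $D$ now depending on $R_0$.

### 4.4 The Roadmap of Proofs, Comparison with Existing Works, and Limitations

The proof in [1] is based on strong convexity near $W^\star$. We instead construct a short vector $h(W)$ such that
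$$G_W\cdot h(W)\approx Q(W)-Q^\star.$$
Thus the network can always move almost straight toward $Q^\star$ in function space. Testing the stationarity of the regression against $h(W)$ gives $\langle\Delta_W-z_t,\Delta_W\rangle\approx0$. Hence $\|\Delta_W\|$ is at most $\|z_t\|$ up to small errors, as it would be for a convex class.

Lemma 2 constructs $h$. Lemma 3 transfers the inequality to the buffer, and Lemma 4 handles nonsmooth stochastic steps.

The radius $r_0$ and the thresholds for $M_t$ come from compactness arguments and are not explicit. On a finite MDP the radius is below the action gap, so the theorem concerns the stability and accuracy of the learned values. We do not bound the number of gradient steps for ReLU networks. Singular ReLU weights on infinite state spaces are not covered, and Example 1 shows that the theorem can fail there.

## 5 Lower Bound and Counterexamples

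The lower bound uses slowly switching states, as in [20].

**Proposition 1.** Let $\gamma\ge3/4$, let $d$ be even, and let $n\ge d/(1-\gamma)$. There is a family of one-action problems satisfying Assumptions 1–4, with $R_{\max}=1$, $D=d$, $B=\sqrt d$ and $\sigma^2=3/(1-\gamma)$, on which every estimator based on $n$ transitions has
$$\max\mathbb E\|\hat Q-Q^\star\|^2\ge\frac{c\,\sigma^2d}{(1-\gamma)^2n}.$$
Here $c>0$ is universal. The diameter of the family tends to zero as $n\to\infty$, so the bound also applies to locally initialized methods.

*Proof.* Put $q=1-\gamma$, $k=d/2$ and $u=\sqrt{kq/(4n)}\le q$. The states are $(j,i)\in[k]\times\{0,1\}$, and the reward is $i$. From $(j,i)$, the chain jumps to a uniform state with probability $q$, flips $i$ with probability $q_j\in\{q,q+u\}$, and otherwise stays.

The stationary law is uniform. Since $0<V^\star\le1/q$, one ReLU neuron with one-hot features represents $Q^\star$. The chain moves with probability at most $3q$, so the noise variance is at most $3/q$.

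The Bellman equation gives
$$V^\star(j,1)-V^\star(j,0)=(q+\gamma q+2\gamma q_j)^{-1}.$$
Changing $q_j$ changes this difference by at least $u/(24q^2)$. The KL divergence between the two resulting data laws is at most $2nu^2/(kq)=1/2$. The squared error is at least $1/(4k)$ times the sum of the squared errors in the $k$ differences. Assouad's lemma therefore gives a lower bound of order $u^2/q^4=k/(4nq^3)$. ∎

**Example 1 (Assumption 4 cannot be dropped).** Take one action, states $\{-1\}\cup\{4^{-j}:j\ge0\}$ and features $(s,1)/\sqrt2$. From $-1$, move to $4^{-j}$ with probability $2^{-j-2}$ and otherwise stay. Every other state moves to $-1$. Choose the rewards so that $Q^\star(s)=\phi(s)$, where $\phi$ is ReLU. Networks with $L=K=2$ include
$$Q_c(s)=\phi\big(2\phi(s-c)-\phi(s-2c)\big),$$
and $Q_0=Q^\star$.

For $c=4^{-j}/3$, no state lies in $[c,2c]$. Below $c$ the gradient is zero. Above $2c$, both the prediction and the label equal $s$. The algorithm therefore never moves, although $Q_c\ne Q^\star$ and the weights tend to $W^\star$ as $j\to\infty$.

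**Example 2 (Ties can cause divergence).** Take two states, two actions, uniform next states and $\varepsilon=0$. Choose distinct $p_1,p_2>1/\gamma$, with mean $\bar p$. Up to a common normalization, let $x(s,1)=(1,p_s)$ and $x(s,2)=(p_s,1)$. Use one ReLU neuron, with rewards chosen so that $W^\star=(1,1)$. The actions tie in both states, and $\rho>0$ under every policy.

At $W^\star+(c,0)$ with $c>0$, action 2 is greedy. Exact population regression then returns $W^\star+(0,\gamma\bar pc)$. By symmetry, the error grows by the factor $\gamma\bar p>1$ in every loop.

## 6 Conclusions and Discussions

Local convergence of DQN needs neither identifiable weights nor a locally convex loss. For the networks considered here, the fact that they are built from semialgebraic or analytic pieces is enough, and it yields the optimal statistical rate. Open problems include effective bounds on the radius, dependent replay data, and singular ReLU weights under continuous feature densities.

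# Supplementary Materials

Appendix A collects the tools. Appendix B states three supporting lemmas and derives the main results from them. Appendices C–E prove those lemmas.

## A Definitions and Notations

### A.1 Backpropagation

Let $\mathcal G(W;x)$ be the set of backpropagation outputs obtained when each ReLU with zero input may use any slope in $[0,1]$. For analytic $\phi$, it is $\{G_W(x)\}$. This set contains $G_W(x)$, is locally bounded, and has a closed graph in $(W,x)$.

For each $x$ and each absolutely continuous curve $w$, at almost every $u$,
$$\tfrac d{du}Q(w(u);x)=G\cdot w'(u)\quad\text{for all }G\in\mathcal G(w(u);x).\tag{4}$$
This follows by induction over the layers, because an absolutely continuous function has derivative zero almost everywhere on its zero set.

### A.2 Definable sets

"Definable" means globally subanalytic. On bounded balls of $(W,x)$, the maps $Q$, $G$ and $\mathcal G$ are definable. So is anything obtained from them by a first-order formula. We use three standard facts [21, 22].

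- **(D1)** Every point in the closure of a definable set is the endpoint of a continuous definable curve that otherwise lies in the set.
- **(D2)** A bounded definable function of $u>0$ is, near zero, a convergent power series in $u^{1/q}$ for some integer $q\ge1$.
- **(D3)** A definable family of functions has finite pseudo-dimension.

### A.3 Concentration

Write $P_N$ for an average over $N$ i.i.d. samples. Suppose that a class satisfies $|f|\le H$ and $\mathbb Ef^2\le\varsigma^2\le H^2$. Suppose also that, under every probability law, its $L^2$ covering number at scale $uH$ is at most $(A/u)^V$ for $0<u\le1$, where $A\ge e$ and $V\ge1$. The maximal inequality for VC-type classes and Talagrand's inequality [23, Ch. 3] give, with probability at least $1-\delta'$,
$$\sup_f|P_Nf-\mathbb Ef|\le C_1\Big(\varsigma\sqrt{\frac{\Lambda'}N}+\frac{H\Lambda'}N\Big),\qquad\Lambda'=V\log\frac{AH}\varsigma+\log\frac1{\delta'}.\tag{5}$$
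The constant $C_1$ is universal.

A bounded class of pseudo-dimension $D$ has such covering numbers, with $A$ and $V/D$ universal. The covering property is preserved under sums and products of bounded classes. All our classes are jointly measurable and indexed by Borel subsets of Euclidean space.

We also use Freedman's inequality. A martingale starting at zero, with increments at most $H$ and predictable variance at most $V$, exceeds $y$ with probability at most $\exp(-y^2/(2V+2Hy/3))$.

### A.4 Notations for order-wise analysis

The constants are chosen in this order: the universal constant $C$, then the parameter $\kappa$ of Lemma 2, then $r_0$.

We write $o(1)$ for a quantity that can be made smaller than any prescribed positive number by taking $\kappa$ small and then $r_0$ small. Constants in $O(\cdot)$ may depend on the problem. Both notations are uniform in $t$, $T$, $\delta$ and all parameters satisfying (2).

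Assumption 3(ii) makes $\varepsilon\mapsto\mu_\varepsilon$ Lipschitz in total variation. By Assumption 3(i) and Dini's theorem,
$$\sup_{\varepsilon\in I}\nu_\varepsilon(\mathrm{gap}\le u)\to0\quad\text{as }u\downarrow0.\tag{6}$$

## B Proof of Lemma 1 and Theorem 1

**Lemma 2 (Approximate Euler identity).** The constant $B$ of Definition 1 exists. There is also a constant $B'$ with the following property. For every $\kappa\in(0,1/2)$, there are a closed ball $U$ centered at $W^\star$, an exponent $\theta>0$ and a continuous map $h:U\to\mathbb R^p$ such that $E_W=G_W\cdot h(W)-\Delta_W$ satisfies
$$|h(W)|\le\|\Delta_W\|_\infty^\theta,\qquad\|E_W\|_\infty\le B'\|\Delta_W\|_\infty,\qquad\|E_W\|_\varepsilon\le\kappa\|\Delta_W\|_\varepsilon$$
for all $W\in U$ and $\varepsilon\in I$.

We shrink $U$ so that its radius is at most one and the bound defining $B$ holds on it. Within one outer loop, we write $b,N,\tau,z,Z$ without subscripts. We use the norm and inner product of $L^2(\mu_{\varepsilon_t})$, and set
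$$\Omega=\{W\in U:\|\Delta_W\|\le5b\}.$$

**Lemma 3 (The empirical loss).** Under the hypotheses of Lemma 1,
$$\mathrm{TV}(\mu^{(t)},\mu_{\varepsilon_t})=o(1),\qquad\|z\|_\infty\le Bb,\qquad\|z\|^2\le\bar\gamma^2e_t^2+o(1)b^2\le b^2.\tag{7}$$
With conditional probability at least $1-\delta/(4T)$, every $W\in\Omega$ satisfies
$$\big|\ell(W)-\ell(W^\star)-\tfrac12\|\Delta_W\|^2+\langle z,\Delta_W\rangle\big|\le b^2,\tag{8}$$
$$2g(W)\cdot h(W)\ge\|\Delta_W\|^2-\|z\|^2-2Z-\chi b^2/8.\tag{9}$$

**Lemma 4 (One block).** Fix $N$, a bound on the labels, a number $\iota>0$, and a continuous map $k:\mathbb R^p\to\mathbb R^p$ with $|k|\le1$. For all sufficiently large $M$, the following holds for every buffer. If the inner iterates have stayed in $U$ up to the start of a block $w_0,\dots,w_M$, then with conditional probability at least $1-\iota$, each step of the block has length at most $\iota$, and
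$$|w_{m'}-w_m|^2\le\ell(w_m)-\ell(w_{m'})+\iota\qquad(m\le m'),\tag{10}$$
$$\Big(\frac1M\sum_{m<M}g(w_m)\cdot k(w_m)\Big)^2\le\ell(w_0)-\ell(w_M)+\iota.\tag{11}$$

**Proof of Lemma 1.** Let $\Pi$ be the projection onto $U$, and set
$$k(W)=\frac{h(\Pi W)}{\max\{(5Bb)^\theta,\ |h(\Pi W)|\}}.$$
On $\Omega$ this equals $h/(5Bb)^\theta$. Choose $\iota\le\tau$ with $\iota(1+4b^2/\tau)\le\delta/(4T)$.

Apply Lemma 4 to each of the first $\lfloor1+4b^2/\tau\rfloor$ blocks for which its hypothesis holds. These conclusions and those of Lemma 3 hold together with probability at least $1-\delta/(2T)$. We work on that event.

*Step 1: the iterates stay in $\Omega$.* Put $f=\ell-\ell(W^\star)$. By (7) and (8), $f(W_t)\le\frac52b^2$, and on $\Omega$,
$$f(W)\ge\tfrac12(\|\Delta_W\|-b)^2-\tfrac32b^2.\tag{12}$$

Suppose that all iterates up to $w$ lie in $\Omega$. Every block after which the loop continued lowered the loss by some $d_j>\tau$. By (12), $\sum_jd_j\le4b^2$, so there are at most $4b^2/\tau$ such blocks.

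By (10), $f(w)\le f(W_t)+\iota\le3b^2$. Then (12) gives $\|\Delta_w\|\le4b$.

Again by (10), block $j$ moved the weights by at most $\sqrt{2d_j}\le d_j\sqrt{2/\tau}$. The current block has moved them by at most $\sqrt{4b^2+\iota}$. Hence
$$|w-W_t|\le4\sqrt2\,b^2/\sqrt\tau+3b\le7/\log^2(1/b).$$
The next step has length at most $\iota=o(1)b$, and $Q$ is locally Lipschitz in $W$, uniformly in $x$. So the next iterate also lies in $\Omega$. Induction proves the stopping claim and the second bound in (3).

*Step 2: the last block is accurate.* In the last block, $\ell(w_0)-\ell(w_M)\le\tau$. By (11), some iterate $w$ of this block satisfies
$$g(w)\cdot h(w)\le(5Bb)^\theta\sqrt{2\tau}=o(1)b^2.$$
With (7) and (9), this gives
$$\|\Delta_w\|^2\le\bar\gamma^2e_t^2+2Z+(\chi/8+o(1))b^2.$$

Applying (10) twice gives $|w-W_{t+1}|^2\le3\tau$. Replacing $w$ by $W_{t+1}$ therefore costs $O(b\sqrt\tau)=o(1)b^2$. Changing the norm from $\varepsilon_t$ to $\varepsilon_{t+1}$ costs at most $(5Bb)^2C_{\rm mix}r_0=o(1)b^2$. This proves the first bound in (3). ∎

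**Proof of Theorem 1.** Call loop $t$ *admissible* if it is reached and the hypotheses of Lemma 1 hold in loops $0,\dots,t$. Admissibility is determined before buffer $t$ is drawn. Redefine $Z_t=0$ in all other loops. Put
$$a=\frac{\bar\gamma^2}{\lambda^2},\qquad S_t=\sum_{j<t}a^{t-1-j}\frac{2Z_j}{\lambda^2b_j^2},$$
and note that $\chi/\lambda^2=1-a$.

For fixed $t$, $S_t$ is a sum of martingale differences, one for each transition. By (7), $\mathbb E_{\mu^{(j)}}z_j^2\le\lambda^2b_j^2$ in admissible loops. The predictable variance is therefore at most
$$\sum_{j<t}a^{2(t-1-j)}\frac{4\sigma^2}{N_j\lambda^2b_j^2}\le\frac{4(1-a)}{C\Lambda(1-a^2)}\le\frac4{C\Lambda}.$$
Each difference is $O(1/(N_jb_j))=O(r_0/\Lambda)$. Since $\Lambda\ge1+\log(T/\delta)$, Freedman's inequality gives
$$\Pr(S_t>3/4)\le e^{-2\Lambda}\le\delta/(2T).$$

Thus, with probability at least $1-\delta$, we have $S_t\le3/4$ for all $t\le T$, and the conclusion of Lemma 1 holds in every admissible loop. On this event, suppose that loops $0,\dots,t-1$ are admissible. Dividing (3) by $b_{j+1}^2$ and iterating over $j<t$ gives
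$$\frac{e_t^2}{b_t^2}\le\frac{a^t}4+\frac{1-a^t}4+S_t\le1.$$
Moreover,
$$|W_t-W^\star|\le r_0+\sum_{j\ge0}\frac7{\big(\log(1/r_0)+j\log(1/\lambda)\big)^2}.$$
For small $r_0$ this is less than half the radius of $U$. So loop $t$ is admissible, which completes the induction. The supremum bound follows from the definition of $B$. ∎

**Proof of Corollary 1.** Take $\bar\gamma^2=\gamma$ and $\lambda^2=(1+\gamma)/2$. Then (1) holds, and $\chi=1-\lambda^2=(1-\gamma)/2$. Let $T$ be the first index with $b_T\le\alpha$, and take the smallest $N_t$ allowed by (2). The claim follows from $\sum_{t<T}b_t^{-2}\le\alpha^{-2}/(1-\lambda^2)$. ∎

**Proof of Corollary 2.** Theorem 1 applies at every point of the compact set $\{W:|W|\le R_0,\ \Delta_W=0\}$. Cover this set by finitely many of the resulting open balls.

On the rest of $\{|W|\le R_0\}$, the function $\min_{\varepsilon\in I}\|\Delta_W\|_\varepsilon$ is continuous, and it is positive by the support condition. It therefore has a positive minimum. Choose $r_0$ below this minimum and below all the radii, and take the largest $B$ and $D$. ∎

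## C Proof of Lemma 2

### C.1 Finitely many inputs

Fix $x_1,\dots,x_n\in\mathcal X$, and put $F(W)=(\Delta_W(x_j))_{j\le n}$. Give $\mathbb R^n$ the maximum norm. Let $\mathcal J(W)$ be the set of matrices whose $j$-th row lies in $\mathcal G(W;x_j)$.

**Claim.** For every $\kappa'>0$, there are a closed ball $U$ centered at $W^\star$, an exponent $\theta>0$ and a continuous map $h$ on $U$ such that
$$|h(W)|\le|F(W)|^\theta,\qquad|Jh(W)-F(W)|\le\kappa'|F(W)|\quad\text{for all }J\in\mathcal J(W).\tag{13}$$

*Proof.* For $|W-W^\star|\le1$ with $F(W)\ne0$, define
$$m(W)=\min\Big\{1,\ \inf\big\{|h|:|Jh-F(W)|\le\tfrac{\kappa'}2|F(W)|\text{ for all }J\in\mathcal J(W)\big\}\Big\}.$$
Let $\psi(u)=\sup\{m(W):0<|F(W)|\le u\}$, with $\sup\emptyset=0$. Both functions are definable.

We first show that $\psi(u)\to0$ as $u\downarrow0$. Otherwise, by compactness, there is $c>0$ such that $\{m\ge c\}$ has a zero of $F$ in its closure. By (D1), a definable curve $w(u)$ in this set tends to that zero as $u\downarrow0$. By (D2), after replacing $u$ by a power of $u$, both $w$ and $F\circ w$ are analytic at zero. Thus
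$$F(w(u))=vu^q+O(u^{q+1}),\qquad v\ne0,\quad q\ge1.$$
Set $h_u=uw'(u)/q$, which tends to zero. By (4), for almost every $u$ and all $J\in\mathcal J(w(u))$,
$$Jh_u=\frac uq\,\frac d{du}F(w(u))=F(w(u))+O(u^{q+1}).$$
Hence $m(w(u))<c$ for some small $u$, a contradiction.

By (D2), there is $\theta>0$ such that $\psi(u)<u^\theta<1$ for all small $u>0$. Take $U$ so small that this applies to all nonzero values of $|F|$ on $U$. At every point of $U\cap\{F\ne0\}$, some vector then satisfies both inequalities in (13) strictly.

The same vector works at nearby points, because $F$ is continuous and $\mathcal J$ is locally bounded with a closed graph. Both inequalities are convex in $h$. A partition of unity therefore gives a continuous solution on $U\cap\{F\ne0\}$. Extend it by zero on $\{F=0\}$. The first inequality makes this extension continuous. ∎

In case (F), let the $x_j$ enumerate $\mathcal X$. By compactness of $I$, their probabilities have a common lower bound $\mu_{\min}>0$. Lemma 2 follows with $B=\mu_{\min}^{-1/2}$, $\kappa'=\kappa/B$ and $B'=1$.

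### C.2 Analytic networks

We reduce case (A) to finitely many inputs. The network is jointly analytic, and $\mathcal X$ is compact. So the functions $f_x:W\mapsto\Delta_W(x)$ extend to bounded holomorphic functions on a common polydisc $\mathcal P$ about $W^\star$. After shrinking $\mathcal P$, the map $x\mapsto f_x$ is continuous in the supremum norm $\|\cdot\|_{\mathcal P}$.

We use two classical facts [24, §6.3]. The ring of holomorphic germs at a point is Noetherian. Each of its ideals is closed under uniform convergence on a fixed neighborhood of that point.

By the first fact, the ideal generated by the germs of all the $f_x$ is generated by finitely many of them, say $F_j=f_{x_j}$ for $j\le n$. By the second, the bounded holomorphic functions on $\mathcal P$ whose germs lie in this ideal form a Banach space $\mathcal H$.

For large integers $i$, let $\mathcal H_i$ consist of those $f\in\mathcal H$ that equal $\sum_jc_jF_j$ on the polydisc of radius $1/i$, with holomorphic coefficients $|c_j|\le i$. These sets are convex and symmetric, and their union is $\mathcal H$. They are closed by Montel's theorem. By Baire's theorem, one of them contains a ball about zero. Hence there is a constant $C_2$ such that, on a fixed smaller polydisc, every $f\in\mathcal H$ can be written as
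$$f=\sum_jc_jF_j,\qquad|c_j|\le C_2\|f\|_{\mathcal P}.\tag{14}$$

*Comparison of norms.* Applying (14) to $f_x$ gives
$$|F(W)|\le\|\Delta_W\|_\infty=O(|F(W)|).$$
Applying it to $f_x-f_{x_j}$ gives a neighborhood $\mathcal X_j$ of $x_j$, independent of $W$, on which
$$|\Delta_W(x)-F_j(W)|\le|F(W)|/2.$$
Choose $j$ with $|F_j(W)|=|F(W)|$. Then
$$\|\Delta_W\|_\varepsilon\ge\tfrac12|F(W)|\min_j\mu_\varepsilon(x\in\mathcal X_j)^{1/2}.$$
The last factor is bounded below on $I$, by the support condition and compactness. So $B$ exists.

*The vector field.* Take $h$ from (13) for the points $x_j$. Differentiating (14) for $f_x$ gives
$$E_W(x)=\sum_jc_j\,(\nabla F_j\cdot h-F_j)+\sum_jF_j\,\nabla c_j\cdot h.$$
Cauchy's estimates bound $\nabla c_j$ on a smaller ball, uniformly in $x$. Therefore
$$\|E_W\|_\infty=O\big(\kappa'+|F(W)|^\theta\big)\,|F(W)|.$$
Take $\kappa'$ small, and then $U$ small, so that this is at most $(\kappa/B)\|\Delta_W\|_\infty$. Lemma 2 follows with $B'=1$.

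### C.3 Regular weights

In case (R), $\mathcal M$ is locally a graph over its tangent space $\mathcal T$ at $W^\star$. Each nearby $W$ thus decomposes continuously as $W=\bar W+h(W)$, with $\bar W\in\mathcal M$ and $h(W)\perp\mathcal T$. By the kernel condition and compactness of $I$, there is $c>0$ such that $\|G_{W^\star}\cdot h\|_\varepsilon\ge c|h|$.

Let $\omega(x)$ be the supremum of $|G_{W'}(x)-G_{W^\star}(x)|$ over a ball containing all the segments $[\bar W,W]$ for $W\in U$. This function is bounded. As the ball shrinks, $\sup_\varepsilon\|\omega\|_\varepsilon\to0$, by dominated convergence and Dini's theorem.

Integrating (4) along the segment gives
$$|\Delta_W-G_{W^\star}\cdot h|\le\omega|h|,\qquad|E_W|\le2\omega|h|.$$
For small $U$ it follows that
$$c|h|/2\le\|\Delta_W\|_\varepsilon\le\|\Delta_W\|_\infty=O(|h|).$$
Shrinking $U$ further gives all the assertions, with $\theta=1/2$. ∎

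## D Proof of Lemma 3

Write $\varepsilon=\varepsilon_t$ and $v=\gamma(\max_aQ(W_t;s',a)-V^\star(s'))$. Then
$$y=Q^\star(s,a)+\xi+v,\qquad|v|\le Bb,\qquad\mathbb E[v\mid s,a]=z.$$
The noise satisfies $\mathbb E[\xi\mid s,a]=0$, $\mathbb E[\xi^2\mid s,a]\le\sigma^2$ and $|\xi|\le2R_{\max}/(1-\gamma)$.

**Bound on the target.** At a state with $\mathrm{gap}>2Bb$, the greedy action of $Q(W_t)$ is the optimal action $a^\star(s)$. By (6), the remaining states have $\nu_\varepsilon$-mass $o(1)$. Assumption 3(ii) now gives the total variation bound in (7). By Jensen's inequality and stationarity,
$$\|z\|^2\le\gamma^2\,\mathbb E_{\nu_\varepsilon}\big[\Delta_{W_t}(s,a^\star(s))^2\big]+o(1)b^2.$$
The policy $\pi_\varepsilon$ plays $a^\star(s)$ with probability $1-\varepsilon+\varepsilon/|\mathcal A|$. Condition (1) therefore completes the proof of (7).

Below, we drop the subscript $W\in\Omega$. The functions $\Delta/b$, $E/b$, $v/b$ and $z/b$ are bounded independently of $\kappa$ and $b$. Each $E_W$ belongs to the definable family
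$$\{G_W\cdot h-\Delta_W:\ |W-W^\star|\le1,\ h\in\mathbb R^p\}.$$
By (D3), this family has a finite pseudo-dimension that does not depend on $\kappa$.

We allow failure probability $\delta/(12T)$ for each of the next three bounds, and we use $\Lambda/N\le\chi b^2/(C\sigma^2)$ throughout.

**Bound on the terms without noise.** Apply (5) to $(\frac12\Delta^2-v\Delta)/b^2$ and to $(\Delta-v)(\Delta+E)/b^2$. The deviations are $O(b)$. Replacing $\mu^{(t)}$ by $\mu_\varepsilon$ in their means costs $o(1)$. Also, $|\langle\Delta-z,E\rangle|\le30\kappa b^2$. Uniformly on $\Omega$, we obtain
$$\begin{aligned}P_N[\tfrac12\Delta^2-v\Delta]&=\tfrac12\|\Delta\|^2-\langle z,\Delta\rangle+o(1)b^2,\\ P_N[(\Delta-v)(\Delta+E)]&=\langle\Delta-z,\Delta\rangle+o(1)b^2.\end{aligned}\tag{15}$$

**Bound on the remainder.** The function $\xi E/b$ has mean zero. Once $r_0$ is small relative to $\kappa$, its second moment under the sampling law is at most $36\sigma^2\kappa^2$. By (5),
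$$\sup_\Omega|P_N[\xi E]|=O\Big(\kappa\sqrt{\log(1/\kappa)}+b\log(1/\kappa)\Big)b^2=o(1)b^2.\tag{16}$$

**Bound on the main noise term.** For $0\le j\le\lceil\log_2(6/\sqrt\chi)\rceil$, let
$$\Omega_j=\{W\in\Omega:\|\Delta-z\|\le2^j\sqrt\chi\,b\}.$$
The last of these sets is $\Omega$.

On $\Omega_j$, the function $\xi(\Delta-z)/b$ has mean zero and second moment at most $2\sigma^24^j\chi$. It is bounded by $H=20BR_{\max}/(1-\gamma)$. Since $\xi$ and $z$ are fixed functions, its covering exponent is a universal multiple of $D$. Even after a union bound over $j$, the quantity $\Lambda'$ in (5) is at most a universal multiple of $\Lambda$. Thus, for a universal $C_3$,
$$\sup_{\Omega_j}|P_N[\xi(\Delta-z)]|\le C_3C^{-1/2}2^j\chi b^2+O(b^3)\le2^j\chi b^2/100.$$
Choosing the smallest $j$ with $W\in\Omega_j$ gives
$$|P_N[\xi(\Delta-z)]|\le\frac{\chi b^2+2\sqrt\chi\,b\|\Delta-z\|}{100}\le\frac12\|\Delta-z\|^2+\frac{\chi b^2}{32}.\tag{17}$$

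**Conclusion.** The first bound in (17), used at $W$ and at $W^\star$, gives $|P_N[\xi\Delta]|\le0.26\,b^2$. Since
$$\ell(W)-\ell(W^\star)=P_N[\tfrac12\Delta^2-v\Delta-\xi\Delta],$$
inequality (8) follows from (15).

Next,
$$g(W)\cdot h(W)=P_N[(\Delta-v)(\Delta+E)]-P_N[\xi(\Delta-z)]-Z-P_N[\xi E].$$
Insert (15)–(17), and use
$$2\langle\Delta-z,\Delta\rangle=\|\Delta\|^2-\|z\|^2+\|\Delta-z\|^2.$$
The terms $\|\Delta-z\|^2$ cancel, which leaves (9). ∎

## E Proof of Lemma 4

Buffers of $N$ features and bounded labels form a compact set. Let $\bar\ell$ bound the loss on $U$ over all such buffers. Let $U^+$ be the enlargement of $U$ by $1+\sqrt{\bar\ell}$, and let $H$ bound all single-sample loss gradients on $U^+$. For the analysis, freeze the iteration when it first leaves $U^+$.

By induction, every step has length at most $\eta H/(1-\beta)=H/M$. This includes the step inherited from the previous block. Summing the updates gives, up to the freezing time,
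$$w_m-w_0=-\frac1M\sum_{j<m}\hat g_j+O(1/M).$$
The errors $\hat g_j-g(w_j)$ are martingale differences with second moment at most $H^2$. By Doob's inequality, with probability at least $1-H^2M^{-1/2}$, all their partial sums have norm at most $M^{3/4}$. On that event,
$$w_m-w_0=-\frac1M\sum_{j<m}g(w_j)+O(M^{-1/4}).\tag{18}$$

We claim that, for large $M$, (18) rules out freezing and implies (10) and (11). If not, take a sequence of counterexamples with $M\to\infty$. Place $w_m$ at time $m/M$ and interpolate linearly. Along a subsequence:

- the buffers converge;
- the freezing times, capped at one, converge to some $u_1$;
- the paths converge uniformly to an $H$-Lipschitz curve $w$.

The step functions $g(w_{\lfloor Mu\rfloor})$ are bounded. By (18), they converge weakly in $L^2[0,u_1]$ to $-w'$. Since $\mathcal G$ is locally bounded with a closed graph, Mazur's lemma gives, as in [25, §1.4],
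$$-w'(u)\in\operatorname{conv}\Big\{\frac1N\sum_n\big(Q(w(u);x_n)-y_n\big)G_n:\ G_n\in\mathcal G(w(u);x_n)\Big\}$$
for almost every $u\le u_1$. Here $(x_n,y_n)$ is the limiting buffer.

By (4), the inner product of $w'(u)$ with any element of this set equals $\frac d{du}\ell(w(u))$. Therefore
$$\tfrac d{du}\ell(w(u))=-|w'(u)|^2.$$
The Cauchy–Schwarz inequality now gives
$$|w(u')-w(u)|^2\le\ell(w(u))-\ell(w(u'))\qquad(u\le u'\le u_1).\tag{19}$$
In particular, $w$ stays within $\sqrt{\bar\ell}$ of $U$. So no freezing occurs for large $M$, and $u_1=1$.

The loss is jointly continuous in the weights and the buffer. Hence (19) implies (10) for large $M$.

Finally, $k(w_{\lfloor Mu\rfloor})\to k(w(u))$ uniformly. The average in (11) therefore tends to $-\int_0^1w'\cdot k(w)\,du$. Its square is at most
$$\int_0^1|w'|^2\,du=\ell(w(0))-\ell(w(1)).$$
So (11) also holds for large $M$, a contradiction. Enlarging $M$ until $H/M\le\iota$ and $H^2M^{-1/2}\le\iota$ completes the proof. ∎
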